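# RECOVERING REWARD MACHINES FROM THEIR TASKS IN STOCHASTIC ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two reward machines can rank all policies alike without being the same automaton. The structural theorem for the STARM distance shows that equivalent minimal machines agree up to renaming, shaping and scale, provided that the environment is deterministic and satisfies label coverage and anchoring. We extend this theorem to stochastic environments under strictly weaker conditions. We also make it stable: a small distance already forces the machines to be isomorphic, with nearly proportional rewards. We then give necessary and sufficient conditions for an environment to determine every machine. They cover a broad class of stochastic environments, almost all transition kernels, and deterministic environments with a rational discount that may be restarted at any labeled state. For general environments we prove that the question is undecidable. Finally, we show that the constants relating STARM distance and regret grow at most exponentially in machine size, which matches the order of the known lower bound.

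## 1 INTRODUCTION

Reward machines (RMs) specify history-dependent tasks with finite automata (Toro Icarte et al., 2018). A learned RM is often read as an explanation of a task, with its states interpreted as stages. That reading is justified only if the task determines the automaton.

Anonymous (2026), which we call the STARM paper, introduces a pseudometric that vanishes exactly when two RMs order policies in the same way. Its main structural result (Theorem 2 there) recovers the minimal machine from this ordering. The result needs deterministic dynamics, *label coverage*, and *anchoring*, which ties each label to a cycle of unlabeled states. It gives no information at positive distance.

Randomness creates a real obstruction. If two labels can only be obtained through one fair lottery, no policy can tell which of them is rewarded. What matters is whether the agent can vary the discounted probabilities of the next labels independently. A second obstruction arises when several states carry the same label. The agent may then prefer one of them for its future, and this preference can offset a change in the reward table.

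We express these two issues as linear conditions, called *spanning* and *alignment*. They imply stable recovery under arbitrary dynamics and include the earlier theorem as a special case (Theorem 1). In aligned environments, spanning is necessary and sufficient (Theorem 2). In deterministic environments with a rational discount, anchoring can be replaced by the ability to reach some label at two different times (Theorem 3).

Some restriction on the environment is unavoidable, because no computable criterion is necessary and sufficient in general (Theorem 4). The estimate behind stability also gives explicit regret constants for STARM in every environment (Theorem 5).

Appendix A discusses earlier work and the ideas taken from it.

## 2 Preliminaries

**Setting.** An environment $\mathcal M$ has finite state and action sets $S$ and $\mathcal A$, a kernel $P$, an initial distribution $\mu_0$, a discount $\gamma\in(0,1)$, and a labeling $L$ of states. States with the empty label are *blank* and form the set $Z$. The *labeled* states form $S_+=S\setminus Z$, and we assume that $\Sigma=L(S_+)$ is nonempty. The *word* of a history lists the nonempty labels among $L(s_1),\dots,L(s_t)$. The empty word is $\varepsilon$. Policies may be randomized and history-dependent. We fix a stationary reference policy $\pi_{\rm ref}$ with full support, and write $\beta=1/\gamma$.

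**Reward machines.** A machine $\mathcal R=(U,u_0,\delta,R)$ in state $u$ reads the label $\ell$ of the state being entered, pays $R(u,\ell)$, and moves to $\delta(u,\ell)$. We abbreviate $\delta(u,\ell)$ to $u\ell$. The return is
$$J(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R(u_{t-1},L(s_t)).$$
Let $A_{\mathcal R}(h,a)$ be the advantage of action $a$ under $\pi_{\rm ref}$ after a feasible history $h$. It depends on $h$ only through the current pair $(s,u)$. We use the performance difference identity (Kakade & Langford, 2002),
$$J(\pi)-J(\pi_{\rm ref})=\mathbb E_\pi\sum_{t\ge0}\gamma^tA_{\mathcal R}(h_t,a_t).\tag{1}$$

**Task equivalence, distance and regret.** We write $\mathcal R_1\sim\mathcal R_2$ when the returns $J_1,J_2$ order all policies identically. Let $\|\cdot\|$ be the $L_2$ norm for the probability measure
$$\nu(h_t,a)=(1-\gamma)\gamma^t\Pr\nolimits_{\pi_{\rm ref}}(h_t)\,\pi_{\rm ref}(a\mid s_t),$$
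and let $\|\cdot\|_\infty$ be the supremum over feasible histories and actions. Put $z_{\mathcal R}=A_{\mathcal R}/\|A_{\mathcal R}\|$, with $z_{\mathcal R}=0$ if $A_{\mathcal R}=0$. The STARM distance is $d(\mathcal R_1,\mathcal R_2)=\|z_{\mathcal R_1}-z_{\mathcal R_2}\|$. Theorem 1 of the STARM paper states that $d=0$ if and only if $\mathcal R_1\sim\mathcal R_2$.

Write $\operatorname{rng}J=\max J-\min J$. The worst-case regret is
$$\operatorname{Reg}(J_1,J_2)=\max_{\{i,j\}=\{1,2\}}\ \sup_{J_j(\pi')\ge J_j(\pi)}\frac{J_i(\pi)-J_i(\pi')}{\operatorname{rng}J_i},$$
where a term with zero denominator counts as zero.

**Deshaping.** As in the earlier structural theorem, machines are assumed to self-loop on the empty label. Section 3.5 and Appendix B do not need this assumption. With $\phi(u)=R(u,\emptyset)/(\gamma-1)$, the *deshaped* table is
$$R^\circ(u,\ell)=R(u,\ell)-\gamma\phi(u\ell)+\phi(u).$$
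It has the same advantages as $R$ and pays zero on the empty label. The *normalized* table is $\widehat R=R^\circ/\|A_{\mathcal R}\|$, or $\widehat R=R^\circ$ if $A_{\mathcal R}=0$.

The *separation* of a machine is the largest $\Delta$ such that any two distinct states, given a suitable common word, produce normalized rewards differing by at least $\Delta$ at some position. A one-state machine has infinite separation. A machine is *reduced* if its separation is positive and each state is reached by some word in $\Sigma^*$.

**Identification.** An *isomorphism* is a bijection $\psi:U_1\to U_2$ that preserves the initial state and the transitions. We call $\mathcal M$ *identifying* if, for any reduced $\mathcal R_1\sim\mathcal R_2$, there are an isomorphism $\psi$ and $c>0$ with
$$R_2^\circ(\psi(u),\ell)=cR_1^\circ(u,\ell)\qquad\text{for all }u\in U_1,\ \ell\in\Sigma.\tag{2}$$

## 3 Recovering Reward Machines

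This section states the results. Their proofs are in Appendices B–D.

### 3.1 Null machines and exit vectors

A deshaped machine with table $g$ is *null* if its advantages vanish. This is equivalent to a constant return: use (1) in one direction, and deviate from $\pi_{\rm ref}$ at a single history in the other. It is also equivalent to the existence of $\Phi$ with
$$\Phi(s,u)=\sum_{s'}P(s'\mid s,a)\big[g(u,L(s'))+\gamma\Phi(s',uL(s'))\big]\tag{3}$$
for every reachable $(s,u)$ and every $a$. Indeed, averaging (3) over $\pi_{\rm ref}$ shows that $\Phi$ must be the reference value function.

**Lemma 1.** *An environment is identifying if and only if every null machine pays zero along every word in $\Sigma^*$.*

Between two labels, a deshaped machine neither moves nor pays. We can therefore summarize each such stretch by a vector. Start at $s$ and let $\tau\ge1$ be the first time a labeled state is entered. The *exit vector* of a policy $\pi$ is
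$$q_s^\pi(t)=\mathbb E_\pi\big[\gamma^{\tau-1}\mathbf 1\{\tau<\infty,\ s_\tau=t\}\big],\qquad t\in S_+.$$
Write $q_s$ for the exit vector of $\pi_{\rm ref}$, and $q_{s,a}$ for that of playing $a$ once and then following $\pi_{\rm ref}$. Both are obtained by solving a linear system on the blank states. The map $\Lambda:\mathbb R^{S_+}\to\mathbb R^\Sigma$ adds the coordinates of states with the same label.

Let $W$ be a deterministic automaton over $\Sigma$ that ignores empty labels. For $w\in W$, let $B(w)$ be the set of states $s$ such that $(s,w)$ is reachable in the product with $\mathcal M$. Define
$$D(w)=\operatorname{span}\{q_{s,a}-q_s:\ s\in B(w),\ a\in\mathcal A\}.$$
These are the directions in which the agent can move its exit vector while the automaton is in state $w$.

We use two choices of $W$. The *pair automaton* of two machines consists of the pairs $(u_1,u_2)$ reached by words in $\Sigma^*$. The *word automaton* is $\Sigma^*$ itself.

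### 3.2 Stable recovery

For $T\subseteq S_+$, let $\mathbb R^T$ denote the vectors supported on $T$. We call sets $T(w)\subseteq S_+$, for $w\in W$, *witness sets* if two conditions hold at every $w$.

**Spanning.** $\Lambda\big(D(w)\cap\mathbb R^{T(w)}\big)=\mathbb R^\Sigma$.

**Alignment.** For each $\ell\in\Sigma$ there is $p\in\mathbb R^{T(w\ell)}$ such that $q_t-p\in D(w\ell)$ for all $t\in T(w)$ with label $\ell$.

Spanning says that the weight of each label can be varied separately using only witnesses. Alignment says that witnesses with the same label have a common exit vector, up to variations that the agent controls.

Let $\mu_{\min}$, $\pi_{\min}$ and $\rho$ be the least positive entries of $\mu_0$, of $\pi_{\rm ref}$, and of the state transition matrix under $\pi_{\rm ref}$. Set
$$H_K=\Big(\frac{2K}{(1-\gamma)\mu_{\min}\pi_{\min}}\Big)^{1/2}(\gamma\rho)^{-|S|K}.$$

**Theorem 1.** *For every environment and reference policy there is a constant $\kappa$ with the following property. Let $\mathcal R_1,\mathcal R_2$ have at most $K$ states each, and suppose their pair automaton $W$ has witness sets. Then*
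$$\max_{(u_1,u_2)\in W,\ \ell\in\Sigma}\big|\widehat R_1(u_1,\ell)-\widehat R_2(u_2,\ell)\big|\ \le\ \eta:=\kappa H_K\,d(\mathcal R_1,\mathcal R_2).$$
*If both machines are reduced with separation greater than $2\eta$, then $W$ is the graph of an isomorphism. In particular, if they are reduced and $\mathcal R_1\sim\mathcal R_2$, then (2) holds.*

The last sentence contains Theorem 2 of the STARM paper, by the next proposition.

**Proposition 1.** *In a deterministic environment, label coverage and anchoring imply that the pair automaton has witness sets.*

Section 4 shows that our hypotheses are strictly weaker, and that the exponential dependence on $K$ cannot be removed.

### 3.3 Identifying environments

We now seek conditions that refer to no particular machine. Here $B(w)$ and $D(w)$ are taken in the word automaton.

Call $\mathcal M$ *aligned* if $q_t-q_{t'}\in D(w)$ for every nonempty word $w$ and all labeled $t,t'\in B(w)$. This holds whenever any two states with the same label have policies with equal exit vectors (Lemma 5). Each of the following is therefore sufficient:

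- Every label marks a single state.
- Some action, such as a reset, has the same outcome distribution at all labeled states.
- From every labeled state, further labels can be avoided with probability one.

**Theorem 2.** *An aligned environment is identifying if and only if*
$$\Lambda D(w)=\mathbb R^\Sigma\qquad\text{for every }w\in\Sigma^*.\tag{4}$$
*In that case the conclusions of Theorem 1 hold for every pair of machines.*

The sets $B(w)$ come from a subset construction, so (4) amounts to finitely many rank tests. When every label marks a single state, $|\Sigma|+1$ tests suffice: one at $\varepsilon$ and one at each single letter.

For deterministic dynamics we can dispense with alignment. Call a state $s$ *flexible* if every $\ell\in\Sigma$ can be the next nonempty label after $s$, and one of the following holds:

- Labels can be avoided forever from $s$.
- Some label can be the next one after two different numbers of steps.

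**Theorem 3.** *Let $\mathcal M$ be deterministic and put $E=\operatorname{supp}\mu_0\cup S_+$. Suppose that $1/\gamma$ is not an algebraic integer in $(1,2)$, as is the case for every rational $\gamma$. Then $\mathcal M$ is identifying from every initial state in $E$ if and only if every state in $E$ is flexible.*

The restriction on $\gamma$ cannot be dropped (Section 4). For typical stochastic dynamics, identification reduces to counting.

**Proposition 2.** *Fix $S,\mathcal A,L,\mu_0$ and $\gamma$.*

*(a) If a convex set of kernels contains an identifying kernel, then almost every kernel in it is identifying, with respect to Lebesgue measure on its affine hull.*

*(b) Suppose $\mu_0$ is supported on blank states. If $(|\mathcal A|-1)|Z|\ge|\Sigma|$, then almost every kernel is identifying. Otherwise no kernel is.*

### 3.4 Undecidability

The preceding criteria cannot be extended to a test for all environments.

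**Theorem 4.** *Fix any rational $\gamma\in(0,1)$. It is undecidable whether a given environment with rational probabilities is identifying. This remains true under either of the following restrictions:*

*(a) Condition (4) holds for every initial distribution, and the answer is the same for all initial distributions.*

*(b) The environment is deterministic and has one initial state.*

Part (a) shows that alignment cannot be dropped from Theorem 2, nor determinism from Theorem 3, even if their criteria are replaced by other computable ones. Part (b) explains why Theorem 3 includes the labeled states among the initial states.

### 3.5 Regret guarantees

Proposition 1 of the STARM paper shows that distance and regret are comparable for machines with at most $K$ states, but gives no rate in $K$. Bounding the smallest weight in the product gives $\exp(O(K^2))$, because the product can have depth of order $K^2$. The exponent can be made linear.

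**Theorem 5.** *In every environment, any two machines with at most $K$ states satisfy*
$$C_K^{-1}\,d(\mathcal R_1,\mathcal R_2)\le\operatorname{Reg}(J_1,J_2)\le C_K\,d(\mathcal R_1,\mathcal R_2),\qquad C_K=\frac{4H_K^3}{1-\gamma}=e^{O(K)}.$$

For $0<p<\gamma$, Proposition 2 of the STARM paper gives a fixed environment and reference policy, and pairs of $(k+1)$-state machines, with $\operatorname{Reg}=1$ and $d=O((p/\gamma)^{k/2})$. The worst-case growth of the upper regret constant is therefore $e^{\Theta(K)}$.

## 4 Examples

**Lotteries.** Start at a blank state $o$. One action stays at $o$, and another enters one of two states labeled $a$ and $b$ with equal probability. Both labeled states return to $o$. Label coverage and anchoring hold on the transition graph, yet the one-state machine paying $1$ on $a$ and $-1$ on $b$ is null. Accordingly, $\Lambda D(w)$ is only the line through $(1,1)$. After adding a second lottery with different odds, the environment is identifying by Theorem 2.

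**Recovery without anchors.** Start at a labeled state $t$ whose two actions lead to $t$ and to a blank state. The blank state always leads to $t$. There is no blank cycle, so no state is anchored. The exit vectors at $t$ include $1$ and $\gamma$. Hence $T(w)=\{t\}$ gives witness sets for every pair of machines.

**An exceptional discount.** Let $\beta\approx1.325$ solve $\beta^3=\beta+1$. Two states $t_1,t_2$ carry the only label, and $t_1$ is initial. From $t_1$ there are paths of length 1 to $t_2$ and of length 2 to $t_1$. From $t_2$ there are paths of length 3 to $t_2$ and of length 4 to $t_1$. Interior states are blank, and both labeled states are flexible.

Take the one-state machine with $g=1$, and set $\Phi(t_1)=\beta^2$ and $\Phi(t_2)=1$. Equation (3) reduces to $\beta^3=\beta+1$ and $\beta^4=\beta+\beta^2$. The machine is therefore null.

**Exponential loss in stable recovery.** Take any aligned identifying environment. Let $\mathcal R_1$ pay 1 for the first label only, and let $\mathcal R_2$ also pay 1 for the $k$-th label, where $k\ge2$. Both have at most $k+1$ states, and neither is null.

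The $k$-th label cannot arrive before time $k$, so their advantages at time $t$ differ by at most $\gamma^{\max(k-1-t,0)}$. Summing gives $\|A_{\mathcal R_2}-A_{\mathcal R_1}\|^2\le2\gamma^{k-1}$, and hence $d=O(\gamma^{k/2})$. Their normalized rewards on the $k$-th label differ by $1/\|A_{\mathcal R_2}\|\ge1/2$.

## 5 Discussion and limitations

Recovering a reward machine from its task requires neither determinism nor anchoring. In aligned environments it requires exactly that the agent can vary the next label in every direction. When states with the same label have different futures, the environment can impose arbitrary linear recursions on a null machine, and identification becomes undecidable.

We retain label-based reward tables and self-loops on the empty label. Witness sets are sufficient for a given pair of machines, but we do not claim that they are necessary. Theorems 1 and 5 have the right order of growth in $K$, but we have not determined the best base of the exponential. All results assume known dynamics.

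## REFERENCES

Anonymous. Comparing non-Markovian tasks represented by reward machines. Submission to ICLR 2027, 2026.

Vincent Blondel and Vincent Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36, 2003.

Haoyang Cao, Samuel Cohen, and Lukasz Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

Justin Fu, Katie Luo, and Sergey Levine. Learning robust rewards with adversarial inverse reinforcement learning. In *ICLR*, 2018.

John Hopcroft and Richard Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Stefan Kiefer. On computing the total variation distance of hidden Markov models. In *ICALP*, 2018.

Kuno Kim, Shivam Garg, Kirankumar Shiragur, and Stefano Ermon. Reward identification in inverse reinforcement learning. In *ICML*, 2021.

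Yunhe Li, Yuke Wang, Mengzhe Ruan, Hao Shi, Congliang Chen, and Linqi Song. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277, 2026.

Kabir Murjani and Nisarg Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

Azaria Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

Paul Rolland, Luca Viano, Norman Schürhoff, Boris Nikolov, and Volkan Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. In *NeurIPS*, 2022.

Mohamad Louai Shehab, Antoine Aspeel, and Necmiye Ozay. Learning reward machines from partially observed policies. arXiv:2502.03762, 2025.

Joar Skalse, Lucy Farnik, Sumeet Ramesh Motwani, Erik Jenner, Adam Gleave, and Alessandro Abate. STARC: A general framework for quantifying differences between reward functions. In *ICLR*, 2024.

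Rodrigo Toro Icarte, Toryn Klassen, Richard Valenzano, and Sheila McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. In *ICML*, 2018.

## A Related work

**Reward comparison.** The closest work is the STARM paper, which builds on STARC (Skalse et al., 2024). We take from it the distance, deshaping, and the argument that turns matching rewards into a bijection. Lemma 4 is an approximate version of that argument. For finite-horizon MDPs, Li et al. (2026) express worst-case loss as a return range minimized over scales. They also show that STARC with the range norm is within a factor of two of this loss. We use the same duality in Theorem 5, which concerns the $L_2$ distance of STARM.

**Identifiability.** For Markovian rewards, graph and rank conditions for identification appear in Fu et al. (2018), Kim et al. (2021), Cao et al. (2021) and Rolland et al. (2022). Spanning is a rank condition in this tradition, and alignment plays a role similar to the decomposability of Fu et al. Those works concern one finite-dimensional reward class, while an identifying environment must handle automata of every size.

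Shehab et al. (2025) recover an RM up to policy equivalence from a prefix tree of depth $|S|K^2$. Murjani & Patel (2026) decide whether a behavior policy distinguishes two given regular decision processes. Our question is when task equivalence forces isomorphism.

**Automata.** Lemma 2 is a quantitative form of the equivalence test of Hopcroft & Karp (1971). Lemma 6 uses the observation that the absolute sum of a series exceeds its signed sum exactly when some term is negative. Kiefer (2018) uses this idea to prove undecidability for the total variation distance of hidden Markov models. We additionally need to exclude the boundary case and to attain the threshold exactly with finite memory.

## B Quantitative results

### B.1 Short histories control all advantages

**Lemma 2.** *Let $\mathcal R_1,\mathcal R_2$ have at most $K$ states and let $c_1,c_2\in\mathbb R$. Put $F=c_2A_{\mathcal R_2}-c_1A_{\mathcal R_1}$ and $J_F=c_2J_2-c_1J_1$. Then*
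$$\|F\|_\infty\le H_K\|F\|,\qquad\|F\|_\infty\le H_K^2\operatorname{rng}J_F.$$

*Proof.* Take the vertices $(i,s,u)$ with $i\in\{1,2\}$, $s\in S$ and $u\in U_i$. There are at most $2|S|K$ of them. Regard a product state $x=(s,u_1,u_2)$ as an edge between $(1,s,u_1)$ and $(2,s,u_2)$. Let $G_t$ contain the product states reachable in at most $t$ steps. Components can only merge as $t$ grows, so $G_N$ and $G_{N+1}$ have the same components for some $N<2|S|K$.

We claim that the ends of every reachable $x$ are connected in $G_N$. This is clear for initial states. Suppose it holds for $x$, and let $x'$ follow $x$ through an environment transition $s\to s'$. All edges on a path joining the ends of $x$ have environment coordinate $s$. Advancing each of them through $s\to s'$ gives a walk in $G_{N+1}$ that joins the ends of $x'$. These ends are then connected in $G_N$, which proves the claim.

Fix $a$ and give the vertex $(i,s,u)$ the value $c_iA_{\mathcal R_i}(s,u,a)$. Then $F(x,a)$ is the difference across the edge $x$. By the claim,
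$$|F(x,a)|\le\sum_{x'}|F(x',a)|,$$
where the sum runs over a simple path of fewer than $2K$ edges of $G_N$.

Under $\pi_{\rm ref}$, each such $x'$ is occupied at some time $t\le N$ with probability at least $\mu_{\min}\rho^t$. The $\nu$-mass of $(x',a)$ is therefore at least
$$(1-\gamma)\mu_{\min}\pi_{\min}(\gamma\rho)^{2|S|K}=2K/H_K^2.$$
Cauchy–Schwarz gives the first bound.

For the second, follow $\pi_{\rm ref}$ except for playing $a$ when in $x'$ at time $t$. By (1), $\mu_{\min}(\gamma\rho)^t|F(x',a)|\le\operatorname{rng}J_F$. Hence $|F(x',a)|\le H_K^2\operatorname{rng}J_F/(2K)$, and summing over the path finishes the proof. □

### B.2 Proof of Theorem 5

*Proof.* If both advantages vanish, then $d=\operatorname{Reg}=0$. If exactly one vanishes, then $d=\operatorname{Reg}=1$, and $C_K\ge1$. Otherwise rescale so that $\|A_{\mathcal R_i}\|=1$, and write $H=H_K$. By (1), $\operatorname{rng}J_F\le2\|F\|_\infty/(1-\gamma)$. Together with Lemma 2 and $\|F\|\le\|F\|_\infty$, this gives
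$$H^{-2}\|F\|\le\operatorname{rng}J_F\le\frac{2H}{1-\gamma}\|F\|.\tag{5}$$

If $J_j(\pi')\ge J_j(\pi)$, then
$$J_i(\pi)-J_i(\pi')\le\operatorname{rng}(J_i-J_j)\le\frac{2Hd}{1-\gamma}.$$
Since $\operatorname{rng}J_i\ge H^{-2}$, the upper bound follows.

The pairs $\big(J_1(\pi)-J_1(\pi'),\,J_2(\pi)-J_2(\pi')\big)$ form a polytope $Q$ containing the origin, as $Q$ is a linear image of two copies of the product occupancy polytope. Linear programming duality gives $c\ge0$ with
$$\operatorname{rng}(J_1-cJ_2)=\max_{x\in Q}(x_1-cx_2)=\max\{x_1:x\in Q,\ x_2\le0\}\le\operatorname{Reg}\cdot\operatorname{rng}J_1.$$
Both advantages have norm one, so $|1-c|\le\|A_{\mathcal R_1}-cA_{\mathcal R_2}\|$. Using (5) twice,
$$d\le2\|A_{\mathcal R_1}-cA_{\mathcal R_2}\|\le2H^2\operatorname{Reg}\cdot\operatorname{rng}J_1\le C_K\operatorname{Reg}.\qquad\square$$

## C Structural results

### C.1 Proofs of Theorem 1 and Lemma 1

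**Lemma 3.** *There is $\kappa$, depending only on $\mathcal M$ and $\pi_{\rm ref}$, with the following property. If a finite or infinite automaton $W$ has witness sets, then every bounded deshaped table $g$ on $W$ satisfies $\sup_{w,\ell}|g(w,\ell)|\le\kappa\|A_g\|_\infty$.*

*Proof.* Let $V$ be the reference value function on all of $S\times W$. Define $y_w\in\mathbb R^{S_+}$ by
$$y_w(t)=g(w,L(t))+\gamma V(t,wL(t)).$$
Conditioning on the first labeled state gives
$$V(s,w)=q_s\cdot y_w,\qquad A_g(s,w,a)=(q_{s,a}-q_s)\cdot y_w.\tag{6}$$

For each $(w,\ell)$, choose $v_{w,\ell}\in D(w)\cap\mathbb R^{T(w)}$ with $\Lambda v_{w,\ell}=e_\ell$, and choose $p_{w,\ell}$ as in the alignment condition. Expand $v_{w,\ell}$ in the generators of $D(w)$. For each $t\in T(w)$ with label $\ell$, expand $q_t-p_{w,\ell}$ in the generators of $D(w\ell)$.

All these choices can be made as functions of $\ell$ and the four subsets $B(w),T(w),B(w\ell),T(w\ell)$ of $S$. Only finitely many vectors and coefficients then occur. With $\epsilon=\|A_g\|_\infty$, the constants in the $O(\epsilon)$ terms below therefore depend only on $\mathcal M$ and $\pi_{\rm ref}$.

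Put $r(w,\ell)=g(w,\ell)+\gamma\,p_{w,\ell}\cdot y_{w\ell}$. For $t\in T(w)$ with label $\ell$, alignment and (6) give $V(t,w\ell)=p_{w,\ell}\cdot y_{w\ell}+O(\epsilon)$. Thus
$$y_w(t)=r(w,L(t))+O(\epsilon)\qquad(t\in T(w)).$$
Taking the inner product with $v_{w,\ell}$ gives $v_{w,\ell}\cdot y_w=r(w,\ell)+O(\epsilon)$. The left side is $O(\epsilon)$ by (6). Hence $r(w,\ell)=O(\epsilon)$, and $y_w=O(\epsilon)$ on $T(w)$, for every $w$.

Finally, $p_{w,\ell}$ is supported on $T(w\ell)$, so $p_{w,\ell}\cdot y_{w\ell}=O(\epsilon)$. The definition of $r$ now gives $g(w,\ell)=O(\epsilon)$. □

**Lemma 4.** *Suppose two reduced machines have separation greater than $2\eta$, and their normalized rewards differ by at most $\eta$ on $W\times\Sigma$, where $W$ is the pair automaton. Then $W$ is the graph of an isomorphism.*

*Proof.* Let $(u_1,u_2),(u_1,u_2')\in W$. Since $W$ is closed under labels, on any word the normalized rewards from $u_2$ and from $u_2'$ are both within $\eta$ of those from $u_1$. They differ by at most $2\eta$, so $u_2=u_2'$. The same holds with the machines exchanged. Both projections of $W$ are onto, because all states are reached by words. The resulting bijection preserves the initial state and transitions by the definition of $W$. □

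*Proof of Theorem 1.* The table $g=\widehat R_2-\widehat R_1$ on $W$ has advantage $z_{\mathcal R_2}-z_{\mathcal R_1}$. Lemmas 3 and 2 give $|g|\le\kappa H_Kd$, and Lemma 4 gives the isomorphism. If $\mathcal R_1\sim\mathcal R_2$, then $\eta=0$. Since $\widehat R_i$ is a positive multiple of $R_i^\circ$, we obtain (2). □

*Proof of Lemma 1.* Suppose a null machine pays a nonzero reward along some word. Trimming it and merging indistinguishable states gives a reduced machine. This machine is equivalent to the one-state zero machine, and (2) fails.

Conversely, suppose all null machines pay zero. For reduced $\mathcal R_1\sim\mathcal R_2$, the table $\widehat R_2-\widehat R_1$ on the pair automaton is null and hence zero. Lemma 4 with $\eta=0$ gives (2). □

### C.2 Proof of Proposition 1

We first recall the hypotheses. Label coverage requires that every label can be emitted from every pair $w$ with $B(w)\ne\emptyset$. At each $w$, consider the transition graph on the blank states of $B(w)$. A reachable $(s,w)$ is anchored if $s$ belongs to, or has an action into, a weak component of this graph that contains a directed cycle. Anchoring requires that each label that can be emitted at $w$ is emitted by some transition between anchored product states.

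*Proof.* By coverage and induction on words, $B(w)\neq\emptyset$ for all $w\in W$. Fix $w$ and compute modulo $D(w)$. If action $a$ leads from $s\in B(w)$ to a blank state $s'$, then $q_s\equiv q_{s,a}=\gamma q_{s'}$. On a cycle of length $k$ this gives $q_s\equiv\gamma^kq_s$, so $q_s\equiv0$. The relation carries this conclusion across edges in both directions. Therefore $q_s\in D(w)$ whenever $(s,w)$ is anchored.

For each $\ell$, choose a transition from $(s,w)$ to $(t,w\ell)$ with $L(t)=\ell$ and both ends anchored. Let $T(w)$ consist of the chosen states $t$. If $a$ is the action used, then $e_t=q_{s,a}\in D(w)$, which gives spanning. Also $q_t\in D(w\ell)$, which gives alignment with $p=0$. □

### C.3 Proof of Theorem 2

**Lemma 5.** *If $s\in B(w)$, then $q_s^\pi-q_s\in D(w)$ for every policy $\pi$.*

*Proof.* Let $y\perp D(w)$. Start at $s$, pay $y(t)$ at the first labeled state $t$ entered, and pay nothing else. Until that time the process stays in $B(w)$, where the advantages $(q_{s',a}-q_{s'})\cdot y$ vanish. Identity (1) gives $(q_s^\pi-q_s)\cdot y=0$. □

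*Proof of Theorem 2. Sufficiency.* In the word automaton, put $T(w)=\{t\in S_+:t\in B(wL(t))\}$. Every exit vector from $B(w)$ is supported on $T(w)$, so (4) gives spanning. Given $\ell$, choose $t\in T(w)$ with label $\ell$ and put $p=q_t$. Since $t\in B(w\ell)$, we have $p\in\mathbb R^{T(w\ell)}$. This $p$ satisfies the alignment condition because the environment is aligned.

Lemma 3 now applies to any deshaped machine, unfolded into a table on $\Sigma^*$. The proof of Theorem 1 therefore goes through for every pair of machines.

*Necessity.* Suppose $r\ne0$ is orthogonal to $\Lambda D(w)$. By Lemma 5, $r\cdot\Lambda q_s^\pi=r\cdot\Lambda q_s$ for all $s\in B(w)$ and all $\pi$. Consider the finite machine that pays $r_\ell$ on completing the word $w\ell$, for each $\ell$, and pays zero otherwise.

If $B(w)=\emptyset$, its return is zero. If $w=\varepsilon$, its return is $\sum_s\mu_0(s)\,r\cdot\Lambda q_s$ under every policy.

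In the remaining case, alignment shows that $r\cdot\Lambda q_t$ has the same value $c$ at all labeled $t\in B(w)$. Let the machine also pay $-\gamma c$ on completing $w$. Conditional on any history that has just completed $w$, this payment cancels the expected discounted value of the next one. The return is then zero under every policy.

In each case we have a nonzero null machine, and Lemma 1 applies. □

### C.4 Proof of Theorem 3

A *link* of length $k$ is a path of $k$ deterministic steps that ends in a labeled state and has a blank interior. Along a link from $s$ to a state $t$ with label $\ell$, equation (3) gives
$$\beta^k\Phi(s,u)=\beta g(u,\ell)+\Phi(t,u\ell).\tag{7}$$

*Proof. Necessity.* Start at a state $s$ that is not flexible. If some label cannot come first, a machine that pays only when this label comes first is null. Otherwise labels cannot be avoided, and each label $\ell$ has a unique time $k_\ell$ at which it can come first. Paying $\gamma^{1-k_\ell}$ for the first label then gives return 1 on every trajectory.

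*Sufficiency.* Let $g$ be null from an initial state in $E$. Let $x$ be the finite vector of values $\Phi(s,u)$ over reachable pairs with $s\in E$. If labels can be avoided from $s$, then $\Phi(s,u)=0$. Otherwise $s$ has links of lengths $i<j$ to states $t,t'$ with the same label $\ell$. Subtracting the two instances of (7) gives
$$(\beta^j-\beta^i)\Phi(s,u)=\Phi(t',u\ell)-\Phi(t,u\ell).\tag{8}$$

Suppose $x\ne0$. Equation (8) can be rewritten as
$$\Phi(s,u)=\gamma^{j-i}\Phi(s,u)+\gamma^j\big(\Phi(t',u\ell)-\Phi(t,u\ell)\big).$$
Thus $x=\gamma C(\gamma)x$ for a matrix $C$ of integer polynomials. The polynomial $\det(I-XC(X))$ has integer coefficients and constant term 1, and it vanishes at $X=\gamma$. Hence $\beta$ is an algebraic integer, and the hypothesis forces $\beta\ge2$.

Apply (8) at a coordinate of largest modulus $m>0$. It gives
$$\beta(\beta-1)m\le(\beta^j-\beta^i)m\le2m.$$
So $\beta=2$, and the values $\Phi(t,u\ell)$ and $\Phi(t',u\ell)$ are $m$ and $-m$ in some order. Fix a label $\ell'$. By flexibility, both $t$ and $t'$ have links to states labeled $\ell'$. Equation (7) gives $2g(u\ell,\ell')\ge m$ for one of these links and $2g(u\ell,\ell')\le-m$ for the other. This is a contradiction.

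Therefore $x=0$. Flexibility makes every word attainable, so (7) shows that $g$ pays zero along every word. □

### C.5 Proof of Proposition 2

*Proof.* (a) Let $P_0$ be an identifying kernel in the set. The relative boundary has measure zero. All kernels in the relative interior have the same support, and it contains the support of $P_0$.

Fix a finite automaton whose states are all reached by words, and let $X$ be its reachable product for that support. View (3) on $X$ as a homogeneous linear system in $(g,\Phi)$, with $g$ zero on the empty label. Its coefficients are affine in $P$.

At $P_0$, any solution restricts to a solution on the product reachable under $P_0$. Lemma 1 gives $g=0$, and then $\Phi=0$ on $X$ because $\gamma<1$. The system thus has full column rank at $P_0$. Some maximal minor is a nonzero polynomial on the affine hull, so the system has only the zero solution for almost every $P$. There are countably many automata, and Lemma 1 completes the argument.

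(b) Suppose $(|\mathcal A|-1)|Z|\ge|\Sigma|$, and define a deterministic kernel as follows. One action cycles through $Z$. The other actions at blank states lead to labeled states and together cover all labels. All actions at labeled states lead to $Z$.

Labels can be avoided from every state, so this environment is aligned. Every $B(w)$ contains $Z$. By Lemma 5, $D(w)$ contains $e_t$ for each labeled successor $t$ of a blank state. The kernel is identifying by Theorem 2, and (a) applies to the set of all kernels.

For the converse, note that $B(\varepsilon)\subseteq Z$ and that $\sum_a\pi_{\rm ref}(a\mid s)(q_{s,a}-q_s)=0$ for each $s$. Hence $\dim D(\varepsilon)\le(|\mathcal A|-1)|Z|<|\Sigma|$. The case $w=\varepsilon$ of the necessity proof in C.3 does not use alignment, and it gives a nonzero null machine. □

## D Undecidability

### D.1 Finite solutions of linear recursions

Let $N_1,\dots,N_m$ be rational $n\times n$ matrices. A *finite solution* is a finite set $F\subset\mathbb R^n$, containing a nonzero vector, in which every $z\in F$ can be written as
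$$z=N_1z_1+\dots+N_mz_m\qquad\text{with }z_1,\dots,z_m\in F.\tag{9}$$

**Lemma 6.** *It is undecidable whether given rational matrices have a finite solution.*

*Proof.* We reduce from the following undecidable problem (Paz, 1971; Blondel & Canterini, 2003). The input is a probabilistic finite automaton with rational entries over an alphabet $\Gamma_0$, and a rational $\lambda\in[0,1]$. The question is whether some word $v$ has acceptance probability $\Pr(v)>\lambda$.

*The series.* Let $\Gamma=\Gamma_0\cup\{\mathsf a,\mathsf b,\mathsf c\}$, with three new letters. Call $f:\Gamma^*\to\mathbb Q$ *summable* if $f(v)=\alpha^\top M_v\alpha'$ for rational vectors $\alpha,\alpha'$ and rational matrices $M_x$, $x\in\Gamma$, with $\sum_v\|M_v\|<\infty$. Here $M_v$ is the product along $v$. Block-diagonal matrices show that summable series are closed under rational linear combinations. The total $\sum_vf(v)=\alpha^\top(I-\sum_xM_x)^{-1}\alpha'$ is a computable rational number.

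Define three series, each equal to zero on all words not displayed:
$$\begin{aligned}
f_1(v)&=\tfrac14(2|\Gamma_0|)^{-|v|}(\lambda-\Pr(v))&&(v\in\Gamma_0^*),\\
f_2(\mathsf a^i\mathsf b^j)&=4^{-i}2^{-j}-2^{-i}4^{-j}&&(i,j\ge0),\\
f_3(\mathsf c^k)&=2^{-k}&&(k\ge1).
\end{aligned}$$
Each is summable. For $f_1$, scale the stochastic matrices of the automaton. For $f_2$ and $f_3$, put the geometric weights on two-state automata for $\mathsf a^*\mathsf b^*$ and $\mathsf c\mathsf c^*$. The three supports are disjoint, and
$$\sum|f_1|\le\tfrac12,\qquad\sum|f_2|=\tfrac{32}{21},\qquad\sum f_3=1.$$

Write $f=f_1+f_2+f_3$ as $f(v)=\alpha^\top M_v\alpha'$, and put $\Theta=\sum f_1+32/21+1>0$. Our instance consists of the matrices $M_x$ for $x\in\Gamma$, together with $M_\#=\alpha'\alpha^\top/\Theta$.

*If no word exceeds $\lambda$, there is no finite solution.* In this case $f_1\ge0$, so $\sum|f|=\Theta$. Suppose $F$ is a finite solution. For each $z\in F$, fix a decomposition (9), and write $z\cdot x$ for the element that $M_x$ multiplies. This defines a finite automaton on $F$.

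Expand (9) repeatedly along letters of $\Gamma$. The remainder tends to zero, since $F$ is bounded and $\sum_v\|M_v\|<\infty$. With $\varphi(z)=\alpha^\top z$, we obtain
$$z=\frac1\Theta\sum_{v\in\Gamma^*}M_v\alpha'\,\varphi(z\cdot v\#),\qquad\varphi(z)=\frac1\Theta\sum_{v\in\Gamma^*}f(v)\,\varphi(z\cdot v\#).$$
The first identity shows that $\varphi$ is not identically zero on $F$. Choose $z$ maximizing $|\varphi|$. Since $\sum|f|=\Theta$, the second identity forces
$$\varphi(z\cdot v\#)=\operatorname{sign}(f(v))\,\varphi(z)\qquad\text{whenever }f(v)\ne0.$$
As $F$ is finite, there are $i$ and $i'\ge i+2$ with $z\cdot\mathsf a^i=z\cdot\mathsf a^{i'}$. The words $\mathsf a^i\mathsf b^{i+1}$ and $\mathsf a^{i'}\mathsf b^{i+1}$ then lead to the same element. But $f$ is positive on the first and negative on the second, a contradiction.

*If some word $v_0$ exceeds $\lambda$, there is a finite solution.* Put $\epsilon=-f_1(v_0)\in(0,1/4]$. Define $\sigma:\Gamma^*\to\{0,\pm1\}$ by the following rules, with $\sigma=0$ on all other words.

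- On $\Gamma_0^*\setminus\{v_0\}$, set $\sigma=1$.
- On a finite subset of the support of $f_2$, set $\sigma=\operatorname{sign}f_2$. Choose the subset so that the omitted part $\epsilon'$ of $\sum|f_2|$ is less than $\epsilon$. The number $\epsilon'$ is rational.
- Let $\sigma(\mathsf c^k)$ be the $k$-th binary digit of the rational number $1-\epsilon+\epsilon'\in(0,1)$.

The binary digits are eventually periodic, so $\sigma$ is computed by a finite automaton. Moreover,
$$\sum_vf(v)\sigma(v)=\Big(\sum f_1+\epsilon\Big)+\Big(\tfrac{32}{21}-\epsilon'\Big)+(1-\epsilon+\epsilon')=\Theta.$$
For $u\in\Gamma^*$, put $\zeta(u)=\Theta^{-1}\sum_vM_v\alpha'\sigma(uv)$. This function takes finitely many values, and $\alpha^\top\zeta(\varepsilon)=1$. Separating the empty word from the sum gives
$$\zeta(u)=\sum_{x\in\Gamma}M_x\zeta(ux)+M_\#\big(\sigma(u)\zeta(\varepsilon)\big).$$
Thus $\{0\}\cup\{\pm\zeta(u):u\in\Gamma^*\}$ is a finite solution. □

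By Lemmas 1 and 6, Theorem 4 follows once we construct, from $N_1,\dots,N_m$, environments that have a nonzero null machine exactly when there is a finite solution.

### D.2 Proof of Theorem 4(a)

*Construction.* There is one blank state $o$. For $1\le i\le m$, the states $(i,0),\dots,(i,n)$ carry the label $i$. There are also states $r_{ij}$, for $1\le i\le m$ and $1\le j\le n$, and a state $b$. Each of these further states has a label of its own.

For $\theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^n)^m$ and a large integer $C$, define $Y\theta\in\mathbb R^{S_+}$ by
$$(Y\theta)(i,0)=0,\qquad(Y\theta)(i,j)=\theta_{ij},\qquad(Y\theta)(r_{ij})=C\theta_{ij}\qquad(j\ge1),$$
with the coordinate at $b$ chosen so that all coordinates sum to zero.

The space $D=(\operatorname{im}Y)^\perp$ contains the all-ones vector $\mathbf 1$. It is therefore spanned by finitely many strictly positive rational vectors of total mass less than one. For each such vector $v$, give $o$ an action that enters $t\in S_+$ with probability $v(t)$ and otherwise stays at $o$. One further action stays at $o$ surely.

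At a labeled state $t$, every action enters $t'\in S_+$ with probability $v_t(t')$ and otherwise goes to $o$. For $j\ge1$, set
$$v_{(i,j)}=\frac{\mathbf 1}{2|S_+|}+\frac1{\gamma C}\sum_{k,l}(N_k)_{jl}\,e_{r_{kl}},$$
and set $v_t=\mathbf 1/(2|S_+|)$ for all other $t$. Choose $C$ so that these vectors are positive with mass less than one. By construction,
$$\gamma\,v_{(i,j)}\cdot Y\theta=\Big(\sum_kN_k\theta_k\Big)_j\quad(j\ge1),\qquad v_t\cdot Y\theta=0\quad\text{for all other }t.\tag{10}$$

From any initial distribution, $o\in B(w)$ and $t\in B(wL(t))$ for all words $w$ and labeled $t$. Lemma 5 gives $D\subseteq D(w)$. A vector $Y\theta$ that is constant on each label class has $\theta=0$. So no nonzero vector is orthogonal to $\Lambda D$, and (4) holds.

*From a null machine to a finite solution.* Let $g$ be a nonzero null machine with all states reached by words. Put $y_u(t)=g(u,L(t))+\gamma\Phi(t,uL(t))$. The sure self-loop gives $\Phi(o,u)=0$. The other actions at $o$ give $y_u\perp D$, so $y_u=Y\theta^u$ for some $\theta^u$. At reachable labeled states, (3) reads $\Phi(t,u)=v_t\cdot y_u$.

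By (10), the coordinate $(i,0)$ of $y_u$ gives $g(u,i)=0$. The coordinates $(i,j)$ then give
$$\theta^u_i=\sum_kN_k\,\theta_k^{ui}.$$
For the remaining labeled states, $g(u,L(t))=(Y\theta^u)(t)$. Hence some $\theta^u$ is nonzero, and the vectors $\theta_i^u$ form a finite solution.

*From a finite solution to a null machine.* For each $z\in F$, choose $\theta^z\in F^m$ with $z=\sum_kN_k\theta_k^z$. Take $F$ as the set of machine states, with a nonzero initial state. On label $i$, move from $z$ to $\theta_i^z$ and pay zero. On the label of any other labeled state $t$, stay at $z$ and pay $(Y\theta^z)(t)$.

Put $\Phi((i,j),z)=z_j/\gamma$ for $j\ge1$, and $\Phi=0$ elsewhere. Then $y_z=Y\theta^z$. Equation (3) holds at $o$ because $y_z\perp D$, and at labeled states by (10). The machine is thus null from every initial distribution. At its initial state $z$ we have $\theta^z\ne0$, so it pays a nonzero reward on some $r_{ij}$. □

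### D.3 Proof of Theorem 4(b)

Appending a zero matrix does not affect the existence of a finite solution, so assume $N_m=0$.

*Registers and phases.* A *phase* is a finite set of states, called *registers*, that share a label used by no other phase. Registers are joined by links with fresh blank interiors, with one action for each outgoing link. A *pinned* state also has an action into an absorbing blank state, which forces its value $\Phi$ to be zero. Actions are duplicated as needed so that all states have the same number.

We index values and rewards by words. By (7), a link of length $k$ from $s$ to a state $t$ with label $\ell$ imposes
$$\Phi(t,w\ell)=\beta^k\Phi(s,w)+\xi,\qquad\xi=-\beta g(w,\ell).\tag{11}$$
The *shift* $\xi$ is chosen by the machine and is common to all links into the next phase. Equation (3) is equivalent to the link equations (11) together with the pins, because the values on link interiors are determined by discounting. Links have length one unless stated otherwise.

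*Guessing.* Suppose a phase has values $(0,v)$, where $v$ is a vector. Link its registers to unpinned copies, which receive the values $(\xi,\beta v+\xi\mathbf 1)$ for an arbitrary $\xi$. Link these to a second set of copies, and pin the first register of that set. Add to the second set a new register, reached by a link of length two from the register holding $\xi$.

The pin forces the second shift to be $-\beta\xi$. The resulting values are
$$\big(0,\ \beta^2v,\ (\beta^2-\beta)\xi\big).$$
These two phases thus rescale the old values and append one arbitrary real number.

*Testing.* Let three registers of a phase, not necessarily distinct, hold $a,b,c$. For any $k\ge1$, a side branch of two new phases enforces
$$a-c=\beta^k(b-c).\tag{12}$$
The first phase copies the three registers and pins the third, giving $(\beta(a-c),\beta(b-c),0)$. The second phase is a single pinned register, reached from the first two copies by links of lengths $1$ and $k+1$. Suitable shifts exist exactly when (12) holds, and they are then unique.

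With $k=1$, a test enforces $a=[b,c]$, where $[b,c]=\beta b+(1-\beta)c$. Given a zero register, we can also enforce $a+b=c$, since this is equivalent to
$$\big[[0,a],[b,0]\big]=\big[[0,c],0\big].$$
Indeed, the two sides are $\beta(1-\beta)(a+b)$ and $\beta(1-\beta)c$. Each intermediate value is held in an auxiliary register. By clearing denominators and naming partial sums, tests can enforce any homogeneous rational linear system. The auxiliary values are linear functions of the original ones.

*One round.* There are entry phases $I_1,\dots,I_m$, each with values $(0,z)$, where $z\in\mathbb R^n$ and the first register is pinned. All of them lead into the same chain of $r$ guesses. The last phase of the chain holds $0$, the vector $\beta^{2r}z$, and $r$ arbitrary numbers.

These numbers are read as vectors $\tilde z,\theta_1,\dots,\theta_m\in\mathbb R^n$, together with the auxiliary values needed to test
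$$\tilde z=\beta\sum_iN_i\theta_i.$$
This requirement fixes $r$. Further tests (12), with $c=0$ and $k=2r$, enforce $\tilde z=z$ without additional guesses. Finally, for each $i$, the registers holding $(0,\theta_i)$ are linked to $I_i$, which receives $z_i=\beta\theta_i$. A round therefore permits exactly the tuples $(z,z_1,\dots,z_m)$ with $z=\sum_iN_iz_i$, and the tuple determines all values and shifts in the round.

*Start and traps.* The initial state is blank and pinned, and is linked to all registers of $I_1$. We treat it as a phase with one register. The first round thus has $z=0$.

For each label $\ell$, add a pinned *trap* with that label, and link every trap to every trap. If a phase has no successor phase labeled $\ell$, link its first register to the trap labeled $\ell$. By (11), this link determines one reward and places no constraint on the registers. Every word is now attainable, and it leads either to all registers of one phase or to one trap.

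*Correctness.* For a null machine, $\Phi$ takes finitely many values. The vectors $z$ occurring at entry phases therefore form a finite set satisfying (9). If they are all zero, then all register values are zero, and (11) gives $g=0$ along every word. A nonzero null machine thus yields a finite solution.

Conversely, let $F$ be a finite solution containing $z^*\ne0$, and add $0$ to it. Fix a decomposition (9) for each element. For $0$ use $(0,\dots,0,z^*)$, which is valid because $N_m=0$. Let the machine remember the current phase or trap, and the vector $z$ of the current round. This finite memory determines all register values, and (11) defines the rewards. The machine is null. It is nonzero, since $g=0$ would force $\Phi=0$, whereas $z^*$ occurs at $I_m$. □
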